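\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\Tp}{\mathsf{Tp}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\elt}{\mathbf{elt}}
\newcommand{\MR}{\mathsf{MR}}
\newcommand{\CD}{\mathsf{Cr}_\Delta}
\newcommand{\MD}{\mathsf{MR}_\Delta}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\rest}{\mathsf{rest}}
\newcommand{\pair}[1]{\langle #1\rangle}

\begin{document}

\title{Completeness of internal modified realisability with truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

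\begin{abstract}
Palmgren proved, inside constructive type theory, that two infinitary
intuitionistic calculi are sound for modified realisability with truth.
We add the true sequents with atomic or absurd conclusion and one weakened
independence of premise scheme, and prove constructively that a sequent is
then derivable if and only if it is realised. The theorem extends to a
family of interpretations indexed by dominances. One of these, with partial
witnesses and realisers one universe higher, validates full absurdity and
unrestricted choice together. For Palmgren's interpretation of full
absurdity, realisability of unrestricted choice is equivalent to weak
excluded middle.
\end{abstract}

\maketitle

\section{Modified realisability}

Kreisel's modified realisability separates an intuitionistic proof into a
typed program and a verification of that program \cite{Tro73}. Palmgren
\cite{Pal05} carried out this separation inside Martin-L\"of type theory,
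for an infinitary logic whose atoms and domains of quantification are
arbitrary small types. He used the variant \emph{with truth}, in which a
realised proposition also holds in the surrounding type theory. His main
results are two soundness theorems \cite[Theorems 1.6 and 1.7]{Pal05}: a
calculus $IPC^-_\infty$ with restricted absurdity is sound for an
interpretation $\MR$, and the calculus $IPC_\infty$ with full absurdity is
sound for an interpretation $\MR'$. The first interpretation realises choice
but not full absurdity. For the second he obtains choice when the codomain
is inhabited.

Here we determine exactly which sequents are realised. Both soundness
theorems become equivalences for larger calculi (Corollary \ref{pal}), as
instances of one theorem about a family of interpretations (Theorem
\ref{main}). Nothing can be added to these calculi without losing truth or
the extraction of witnesses under atomic hypotheses (Theorem \ref{max}).
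A third member of the family, one universe higher, removes the restrictions
on absurdity and on choice at the same time (Theorem \ref{both}).

The model for such results is Troelstra's characterisation of modified
realisability \emph{without} truth by choice and independence of premise
\cite[\S3.4]{Tro73}. His axioms cannot be used here, since independence of
premise is not constructively true. Variants with truth are studied
systematically in \cite{GO10,DG23}. When a theory such as $HA^\omega$ is
interpreted in itself, provable realisability with truth is just
provability. In the internal setting, realisability is more demanding than
truth (Lemma \ref{belong}), and I know of no earlier axiomatisation of it.
Our scheme weakens independence of premise by an extra disjunct. This device
is in the spirit of Friedman's translation, which van Oosten \cite{vO04}
used to analyse modified realisability for arithmetic. Other related work
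has different aims: \cite{PT18} translates the syntax of a whole type theory
in the style of modified realisability, \cite{TB26} builds erasure into the
type theory, and \cite{BO26} proves soundness for interpretations
parametrised by their treatment of atoms.

We work in intensional Martin-L\"of type theory with cumulative universes
$\Set,\Type,\ldots$ and inductive families. Members of $\Set$ are called
small. ``There is'' means $\Sigma$, ``or'' means $+$, and $\neg X$ is
$X\to\emptyset$. The unit type is $\Un$, with element $\elt$. As in
\cite{Pal05}, the type $\SP$ of \emph{simple propositions} is generated from
$\bot$ and an atom $[H]$ for each small type $H$ by $\land$, $\lor$, $\to$
and the quantifiers $\forall(X,P)$, $\exists(X,P)$, where $X$ is small and
$P:X\to\SP$. The map $\Tp:\SP\to\Set$ sends $\bot$ to $\emptyset$, $[H]$ to
$H$, and $\land,\lor,\to,\forall,\exists$ to $\times,+,\to,\Pi,\Sigma$. We
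call $S$ \emph{true} if $\Tp(S)$ is inhabited, and a sequent $A\vdash B$
true if $A\to B$ is. Put
\[
\top=[\Un],\qquad \Box S=[\Tp(S)],\qquad \E(H)=(\exists h:H)\top .
\]

Our interpretations differ in how partial a witness is allowed to be. By a
\emph{dominance} we mean a family $\Delta$ of small types, indexed by a
small type, with the two properties below. We write $D:\Delta$ both for an
index and for the type that it names.
\begin{itemize}
\item[(D1)] Some $O:\Delta$ is inhabited.
\item[(D2)] For $D:\Delta$ and $F:D\to\Delta$ there is $D':\Delta$ with maps
\[
D\times(\Pi d:D)F(d)\longrightarrow D'\longrightarrow(\Sigma d:D)F(d).
\]
\end{itemize}
This adapts Rosolini's notion \cite{Ros86,EK17} to types that need not be
subsingletons. The type of \emph{partial elements} of $Y$ is
\[
\Lf(Y)=(\Sigma D:\Delta)(D\to Y).
\]
For $z:\Lf(Y)$ we write $|z|=z.1$ for its domain and $z\cdot d=z.2(d)$ for
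its \emph{values}. We say that $z$ is \emph{defined} if $|z|$ is inhabited.
Let $\eta(y)=\pair{O,\lambda d.y}$. For $P:Y\to\SP$, the proposition
\[
P^*(z)=[\,|z|\,]\land(\forall d:|z|)P(z\cdot d)
\]
says that $z$ is defined and that all its values satisfy $P$.

Fix a dominance $\Delta$. The \emph{crude type} $\CD(S)$ of potential
realisers of $S$ is given by
\begin{align*}
\CD(\bot)=\CD([H])&=\Un\\
\CD(A\land B)&=\CD(A)\times\CD(B)\\
\CD(A\lor B)&=\Lf(\CD(A)+\CD(B))\\
\CD(A\to B)&=\CD(A)\to\CD(B)\\
\CD(\forall(X,P))&=(\Pi x:X)\CD(P(x))\\
\CD(\exists(X,P))&=\Lf((\Sigma x:X)\CD(P(x))).
\end{align*}
It does not depend on the types inside the atoms. The small type $\MD(S,r)$,
read ``$r$ realises $S$'', is given by
\begin{align*}
\MD(\bot,r)&=\emptyset\\
\MD([H],r)&=H\\
\MD(A\land B,r)&=\MD(A,r.1)\times\MD(B,r.2)\\
\MD(A\lor B,r)&=|r|\times(\Pi d:|r|)\,M(r\cdot d)\\
\MD(A\to B,r)&=\Tp(A\to B)\times(\Pi a)(\MD(A,a)\to\MD(B,r(a)))\\
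\MD(\forall(X,P),r)&=(\Pi x:X)\MD(P(x),r(x))\\
\MD(\exists(X,P),r)&=|r|\times(\Pi d:|r|)\,
  \MD(P((r\cdot d).1),(r\cdot d).2),
\end{align*}
where $M(\inl(a))=\MD(A,a)$ and $M(\inr(b))=\MD(B,b)$. For
$w:\CD(\exists(Y,P))$ put
\[
\wit(w)=\pair{|w|,\lambda d.(w\cdot d).1},\qquad
\rest(w)=\pair{\elt,\lambda d.(w\cdot d).2}.
\]
Unfolding the definitions gives
\begin{equation}\label{wit}
\MD(\exists(Y,P),w)=\MD(P^*(\wit(w)),\rest(w)).
\end{equation}

Palmgren's $\mathsf{Cr}$ and $\MR$ are obtained by deleting $\Lf$, so that a
realiser of a disjunction or an existential proposition is a single value.
His $\mathsf{Cr}'$ and $\MR'$ differ from these only in that
$\mathsf{Cr}'(\exists(X,P))=\Un+(\Sigma x:X)\mathsf{Cr}'(P(x))$, where the
left summand realises nothing. They correspond to the families
\[
\Delta_1=\{\Un\},\qquad \Delta_2=\{\Un,\emptyset\}.
\]
Both satisfy (D2): take $D'=F(\elt)$ if $D=\Un$, and $D'=\emptyset$ if
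$D=\emptyset$.

\begin{lem}\label{compare}
A simple proposition has an $\MR$-realiser if and only if it has an
$\MR_{\Delta_1}$-realiser. The same holds for $\MR'$ and $\MR_{\Delta_2}$.
\end{lem}
\begin{proof}
By recursion on $S$ we define maps in both directions between
$\mathsf{Cr}'(S)$ and $\mathsf{Cr}_{\Delta_2}(S)$ that preserve realisers.
At atoms and $\bot$ take the identity. At $\land$ and $\forall$ work
componentwise. At $\to$ compose on both sides; the truth conditions are the
same. At $\lor$ and $\exists$, apply the maps for the components to the
values. A single value $v$ is sent to $\eta(v)$, and a partial element $z$
with domain $\Un$ is sent to its value $z\cdot\elt$. The remaining elements
realise nothing, so their images are immaterial. The extra summand $\Un$ is
sent to a partial element with empty domain. A partial element with empty
domain is sent to any element of $\mathsf{Cr}'(S)$, a type which is
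inhabited by induction on $S$. For $\MR$ and $\Delta_1$ these last two cases
do not arise.
\end{proof}

Palmgren's correctness theorem carries over to every dominance.

\begin{thm}\label{corr}
A simple proposition that has a realiser is true.
\end{thm}
\begin{proof}
Use induction on the proposition. For atoms, $\bot$ and implications, truth
is part of the definition. For $\land$ and $\forall$ apply the inductive
hypothesis to each component. A realiser $r$ of a disjunction or an
existential proposition comes with some $d:|r|$, and the inductive
hypothesis applies to the component selected by $r\cdot d$.
\end{proof}

Together with \eqref{wit} this gives program extraction.

\begin{cor}\label{extract}
Let $r$ realise $(\forall x:X)([H_x]\to\exists(Y_x,P_x))$, and put
$g(x)=\wit(r(x)(\elt))$. If $H_x$ is inhabited, then $g(x)$ is defined and
$P_x(y)$ is true for each of its values $y$. \qed
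\end{cor}

We turn to the calculi. The system $IPC^-_\infty$ of \cite{Pal05} has the
axioms $A\vdash A$, $\bot\vdash[H]$, $A\vdash[H]$ for inhabited $H$,
$A_0\land A_1\vdash A_i$ and $A_i\vdash A_0\lor A_1$. Its rules are
\[
\frac{A\vdash B\quad B\vdash C}{A\vdash C}\qquad
\frac{C\vdash A\quad C\vdash B}{C\vdash A\land B}\qquad
\frac{A\vdash C\quad B\vdash C}{A\lor B\vdash C}
\]
and the following three, each of which may be used in both directions:
\[
\frac{A\land B\vdash C}{A\vdash B\to C}\qquad
\frac{A\vdash P(x)\quad(x:X)}{A\vdash\forall(X,P)}\qquad
\frac{P(x)\vdash A\quad(x:X)}{\exists(X,P)\vdash A}.
\]
The system $IPC_\infty$ also has \emph{full absurdity}, $\bot\vdash A$. We
define $IPC^\Delta_\infty$ to be $IPC^-_\infty$ with three more schemes.
\begin{itemize}
\item[(T)] $A\vdash B$, if this sequent is true and $B$ is an atom or
$\bot$.
\item[(W)] $[D]\vdash\E(D)$, for $D:\Delta$.
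\item[(IP)] For every true $C$,
\begin{multline*}
(\forall x:X)\bigl([H_x]\to\exists(Y_x,P_x)\bigr)\\
\vdash\ \Bigl(\bigl(\exists g:(\Pi x:X)\Lf(Y_x)\bigr)(\forall x:X)
\bigl([H_x]\to P_x^*(g(x))\bigr)\Bigr)\lor C .
\end{multline*}
\end{itemize}
Scheme (T) is Palmgren's transfer principle \cite[Lemma 1.10]{Pal05}, now
taken as an axiom. None of the schemes mentions crude types or realisers.

A \emph{tracker} from $A$ to $B$ is a function $\CD(A)\to\CD(B)$ that takes
realisers to realisers. The sequent $A\vdash B$ is \emph{realised} if
$A\to B$ has a realiser, that is, if the sequent is true and has a tracker.
This is our main result.

\begin{thm}\label{main}
Let $\Delta$ be a dominance. The axioms of $IPC^\Delta_\infty$ are
$\MD$-realised, and its rules preserve $\MD$-realised sequents. Conversely,
every $\MD$-realised sequent is derivable in $IPC^\Delta_\infty$.
\end{thm}

For soundness we need to turn a partial realiser into a realiser. The next
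lemma takes the place of the default elements in \cite{Pal05}.

\begin{lem}\label{ext}
For each $S$ there is $\ext_S:\Lf(\CD(S))\to\CD(S)$ such that $\ext_S(z)$
realises $S$ whenever $z$ is defined and all its values realise $S$.
\end{lem}
\begin{proof}
Use recursion on $S$. For atoms and $\bot$ take $\elt$, since realisability
does not depend on the realiser. Put
\begin{align*}
\ext_{\forall(X,P)}(z)&=
  \lambda x.\,\ext_{P(x)}\pair{|z|,\lambda d.(z\cdot d)(x)},\\
\ext_{A\to B}(z)&=
  \lambda a.\,\ext_B\pair{|z|,\lambda d.(z\cdot d)(a)},
\end{align*}
and treat $\land$ like $\forall$. The inductive hypothesis verifies these
cases, with the truth of $A\to B$ supplied by any one value of $z$.

For $\lor$ and $\exists$, the values of $z$ are themselves partial elements.
Apply (D2) to $D=|z|$ and $F(d)=|z\cdot d|$, let
$\beta:D'\to(\Sigma d:D)F(d)$ be the second map, and put
\[
\ext_S(z)=\pair{D',\ \lambda k.\,(z\cdot\beta(k).1)\cdot\beta(k).2}.
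\]
Under the hypothesis on $z$, the type $D\times(\Pi d:D)F(d)$ is inhabited,
and hence so is $D'$. Each value of $\ext_S(z)$ is a value of a realiser
$z\cdot d$, so it satisfies the required condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, soundness]
All axioms are true, (IP) because $C$ is, and the rules preserve truth. It
remains to find trackers.

For identity, cut, $\land$ and $\forall$, use identities, composition,
tupling and projections. For $\to$, use currying and uncurrying. Currying
also requires that $B\to C$ be true whenever $A$ has a realiser. This
follows from Theorem \ref{corr} and the truth of $A\land B\vdash C$. The
sequents $A_i\vdash A_0\lor A_1$ and $P(x)\vdash\exists(X,P)$ are tracked by
the injections followed by $\eta$. Composing with the latter handles the
upward direction of the $\exists$-rule. If $f_x$ tracks $P(x)\vdash A$ for
each $x$, then by Lemma \ref{ext}
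\[
w\mapsto\ext_A\pair{|w|,\ \lambda d.\,f_{(w\cdot d).1}((w\cdot d).2)}
\]
tracks $\exists(X,P)\vdash A$. The rule for $\lor$ is treated in the same
way, by cases on $w\cdot d$.

By Theorem \ref{corr}, the constant function $\elt$ tracks (T), which
includes the two atomic axioms of $IPC^-_\infty$. The constant function with
value $\pair{D,\lambda d.\pair{d,\elt}}$ tracks (W).

For (IP), let $r$ be in the crude type of the left-hand side. Put
\[
g(x)=\wit(r(x)(\elt)),\qquad s(x)=\lambda u.\,\rest(r(x)(\elt)),
\]
and send $r$ to $\eta(\inl(\eta\pair{g,s}))$. Suppose that $r$ is a
realiser. If $H_x$ is inhabited, then $r(x)(\elt)$ realises
$\exists(Y_x,P_x)$. By \eqref{wit}, $s(x)(u)$ then realises $P_x^*(g(x))$,
and by Theorem \ref{corr} this proposition is true. These are the two
conditions for $s(x)$ to realise $[H_x]\to P_x^*(g(x))$.
\end{proof}

Thus (IP) is true through its right disjunct and tracked through its left
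one.

Until the end of the proof of completeness, $A\vdash B$ asserts derivability
in $IPC^\Delta_\infty$, and $A\equiv B$ asserts derivability in both
directions. We use ordinary intuitionistic reasoning freely. In particular,
$\equiv$ is a congruence, and the rules for $\to$ make $\land$ distribute
over $\lor$ and $\exists$. Define
\[
S^+=(\exists r:\CD(S))\,[\MD(S,r)].
\]
Troelstra's method would be to show $S\equiv S^+$, but the truth of
$S\vdash S^+$ would mean that $S$ is realised as soon as it is true. We
shall derive this sequent only up to an extra disjunct. The difficulty is
that such a disjunct cannot be moved out of an infinite conjunction. We get
round it by reducing each conjunct to a normal form of bounded depth.

Write $A\lhd B$ if $A\vdash B\lor C$ for every true $C$. This relation is
transitive and contains $\vdash$. Call $S$ \emph{split} if $S\lhd S^+$.

\begin{lem}\label{split}
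\textup{(i)} If $S\lhd S'$, $S'\vdash S$ and $S'$ is split, then $S$ is
split. In particular, being split is invariant under $\equiv$.

\textup{(ii)} The split propositions are closed under $\lor$ and $\exists$.
\end{lem}
\begin{proof}
If $A\vdash B$, soundness provides a tracker $f$, and (T) gives
$[\MD(A,a)]\vdash[\MD(B,f(a))]$ for each $a$. Hence $A^+\vdash B^+$. For (i)
we now have $S\lhd S'\lhd (S')^+\vdash S^+$. For (ii) we have
$P(x)\lhd P(x)^+\vdash(\exists(X,P))^+$ for each $x$, and the $\exists$-rule
applies. Disjunctions are treated likewise.
\end{proof}

Call a proposition \emph{clausal} if it is $\equiv$ to one of the form
\begin{equation}\label{clausal}
(\forall x:X)\bigl([H_x]\to(\exists y:Y_x)[G_{x,y}]\bigr).
\end{equation}
Atoms, the propositions $S^+$ and the propositions $[H]\to\E(H)$ are
clausal. Clausal propositions are closed under $\land$ and $\forall$, by
taking sums of the index types. If $K$ is clausal then so is $[H]\to K$,
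because $[H]\land[H_x]\equiv[H\times H_x]$ by (T).

\begin{lem}\label{two}
If $K_{x,0}$ and $K_{x,1}$ are clausal for every $x:X$, then
\[
Z=(\forall x:X)\bigl([H_x]\to K_{x,0}\lor K_{x,1}\bigr)
\]
is split.
\end{lem}
\begin{proof}
We first show that clausal propositions are split. By Lemma \ref{split}(i)
it suffices to consider $S$ of the form \eqref{clausal}. By (IP),
$S\lhd(\exists g)N(g)$, where
\[
N(g)=(\forall x:X)\bigl([H_x]\to[\,|g(x)|\,]\land
(\forall d:|g(x)|)[G_{x,\,g(x)\cdot d}]\bigr).
\]
For a given $g$, let
$r_g=\lambda x.\lambda u.\pair{|g(x)|,\lambda d.\pair{g(x)\cdot d,\elt}}$.
If $N(g)$ is true and $H_x$ is inhabited, then $r_g(x)(u)$ realises
$(\exists y:Y_x)[G_{x,y}]$, which is therefore also true. So $\Tp(N(g))$
implies $\MD(S,r_g)$, and (T) gives $N(g)\vdash[\MD(S,r_g)]\vdash S^+$.
Hence $S\lhd S^+$.

Now write $K_{x,0}\lor K_{x,1}$ as $(\exists b:\mathbf 2)K_{x,b}$. By (IP),
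$Z\lhd Z'$, where
\[
Z'=(\exists g)(\forall x:X)\bigl([H_x]\to[\,|g(x)|\,]\land
(\forall d:|g(x)|)K_{x,\,g(x)\cdot d}\bigr).
\]
For each $g$, the proposition following $(\exists g)$ is clausal by the
closure properties above, and so it is split. By Lemma \ref{split}(ii), $Z'$
is split. Scheme (W) gives $P^*(z)\vdash\exists(Y,P)$ for all $P$ and $z$,
so $Z'\vdash Z$. Lemma \ref{split}(i) finishes the proof.
\end{proof}

The next lemma provides the true disjuncts that we shall use.

\begin{lem}\label{U}
For every $S$ there is a true clausal $U_S$ with $U_S\land\Box S\vdash S$.
\end{lem}
\begin{proof}
By recursion on $S$ we first define, for each $t:\Tp(S)$, a true clausal
$V(S,t)$ with $V(S,t)\vdash S$. For $\bot$ there is no $t$. For an atom take
$\top$. For $\land$ and $\forall$ take the conjunction of the propositions
given by the components of $t$. For $\lor$ and $\exists$ take the
proposition given by the component that $t$ selects. Finally, put
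\[
V(A\to B,t)=\bigl(\Box A\to\E(\Tp(A))\bigr)\land
(\forall a:\Tp(A))\,V(B,t(a)).
\]
This is true and clausal. From it and $A$ we get $\Box A$ by (T), and then
$\E(\Tp(A))$. Eliminating this quantifier gives some $a:\Tp(A)$, hence
$V(B,t(a))$, hence $B$. So $V(A\to B,t)\vdash A\to B$. By the same
reasoning,
\[
U_S=\bigl(\Box S\to\E(\Tp(S))\bigr)\land(\forall t:\Tp(S))\,V(S,t)
\]
has the required properties.
\end{proof}

\begin{lem}\label{nf}
For every simple proposition $S$:
\begin{itemize}
\item[(a)] $S^+\vdash S$;
\item[(b)] $S$ is split;
\item[(c)] $S\equiv S^+\lor(U_S\land\Box S)$, a disjunction of two clausal
propositions.
\end{itemize}
\end{lem}
\begin{proof}
For each $S$, (c) follows from (a) and (b). Indeed, $S\vdash S^+\lor U_S$ by
(b), and $S\vdash\Box S$ by (T). The other direction is given by (a) and
Lemma \ref{U}. We prove (a) and (b) together by induction on $S$. Note that
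(a) says that $[\MD(S,r)]\vdash S$ for every $r$.

If $S$ is an atom or $\bot$, then $S\equiv S^+$ by (T).

Let $S=\exists(X,P)$. By (T) and (W),
$[\MD(S,r)]\vdash[\,|r|\,]\vdash\E(|r|)$. For each $d:|r|$, scheme (T) and
the inductive hypothesis give
\[
[\MD(S,r)]\vdash[\MD(P((r\cdot d).1),(r\cdot d).2)]
\vdash P((r\cdot d).1)\vdash S .
\]
Eliminating $\E(|r|)$ proves (a). Part (b) follows from Lemma
\ref{split}(ii). The case of $\lor$ is the same, by cases on $r\cdot d$.

Let $S=\forall(X,P)$. For each $x$ we have
$[\MD(S,r)]\vdash[\MD(P(x),r(x))]\vdash P(x)$, which proves (a). By (c) for
the $P(x)$, the proposition $S$ is $\equiv$ to one of the form in Lemma
\ref{two}, with $H_x=\Un$. This proves (b). The case of $\land$ is the same,
with two components.

Let $S=A\to B$, and put
\[
S'=(\forall a:\CD(A))\bigl([\MD(A,a)]\to B\bigr).
\]
We claim that $S\equiv S'\land\Box S$. From left to right, use (a) for $A$
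and (T). Conversely, assume $S'$, $\Box S$ and $A$. Since $A$ is split and
$U_B$ is true, we obtain $A^+\lor U_B$. In the first case $S'$ gives $B$. In
the second case we use $\Box S\land A\vdash\Box B$, an instance of (T), and
then $U_B\land\Box B\vdash B$. This proves the claim.

Scheme (T) gives $[\MD(S,r)]\vdash\Box S$. With (a) for $B$, it also gives
\[
[\MD(S,r)]\land[\MD(A,a)]\vdash[\MD(B,r(a))]\vdash B
\]
for each $a$. So $[\MD(S,r)]\vdash S'\land\Box S$, and (a) follows from the
claim. For (b), use (c) to replace $B$ in $S'$ by a disjunction of two
clausal propositions, and write $\Box S$ as $\top\to\Box S\lor\Box S$. Then
$S'\land\Box S$ takes the form in Lemma \ref{two}, with index type
$\CD(A)+\Un$. Hence $S$ is split.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, completeness]
If $r$ realises $A\to B$, then $\top\vdash[\MD(A\to B,r)]$ is an axiom.
Lemma \ref{nf}(a) gives $\top\vdash A\to B$, and so $A\vdash B$.
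\end{proof}

\begin{rem}
Each $U_S$ is equivalent to a proposition
$(\forall j:J)([G_j]\to\E(G_j))$, and every proposition of this shape is
true. The proof is unchanged if $C$ ranges over these propositions only,
both in (IP) and in the definition of $\lhd$. The side condition of (IP) can
therefore be made syntactic.
\end{rem}

For Palmgren's two interpretations, partial elements can be removed from the
axioms. Let (IP$_0$) be the following scheme, again for true $C$:
\begin{multline*}
(\forall x:X)\bigl([H_x]\to\exists(Y_x,P_x)\bigr)\\
\vdash\ \Bigl(\bigl(\exists g:(\Pi x:X)Y_x\bigr)(\forall x:X)
\bigl([H_x]\to P_x(g(x))\bigr)\Bigr)\lor C .
\end{multline*}

\begin{cor}\label{pal}
\textup{(i)} A sequent is $\MR$-realised if and only if it is derivable in
$IPC^-_\infty$ from \textup{(T)} and \textup{(IP$_0$)}.

\textup{(ii)} A sequent is $\MR'$-realised if and only if it is derivable in
$IPC_\infty$ from \textup{(T)} and those instances of \textup{(IP$_0$)} in
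which $(\Pi x:X)Y_x$ is inhabited.
\end{cor}
\begin{proof}
By Lemma \ref{compare} and Theorem \ref{main}, it suffices to show that
these calculi derive the same sequents as $IPC^{\Delta_1}_\infty$ and
$IPC^{\Delta_2}_\infty$. We always have $P(y)\vdash P^*(\eta(y))$.

For $\Delta_1$ we also have $P^*(z)\vdash P(z\cdot\elt)$. So (IP) and
(IP$_0$) have equivalent right-hand sides. Scheme (W) is derivable outright.

For $\Delta_2$, scheme (W) amounts to $[\emptyset]\vdash\E(\emptyset)$. This
is equivalent to full absurdity, since $[\emptyset]\equiv\bot$ by (T), and
$\E(\emptyset)\vdash A$ for all $A$. To get (IP$_0$) from (IP), let
$y_0:(\Pi x:X)Y_x$. Replace $g(x)$ by $g(x)\cdot\elt$ if its domain is
$\Un$, and by $y_0(x)$ if its domain is $\emptyset$. In the second case
$P_x^*(g(x))$ implies $\bot$, and hence $P_x(y_0(x))$. To get (IP) from
(IP$_0$), use $\exists(Y_x,P_x)\vdash\exists(\Lf(Y_x),P_x^*)$ and apply
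(IP$_0$) to the types $\Lf(Y_x)$. Each of these contains a partial element
with empty domain.
\end{proof}

There is a second sense in which the soundness theorem is now best possible.
A \emph{true theory} is a relation $\Vdash$ on $\SP$ that consists of true
sequents and is closed under the axioms and rules of $IPC^-_\infty$. It has
the \emph{$\Delta$-witness property} if, whenever $[H]\Vdash\exists(Y,P)$,
there is $z:\Lf(Y)$ with $[H]\Vdash P^*(z)$. Here $z$ must be produced
without a proof of $H$.

\begin{thm}\label{max}
The $\MD$-realised sequents form a true theory with the $\Delta$-witness
property. Any true theory with this property that contains them contains
only realised sequents.
\end{thm}
\begin{proof}
The realised sequents form a true theory by soundness. If $f$ tracks
$[H]\vdash\exists(Y,P)$, then $z=\wit(f(\elt))$ is a witness, by \eqref{wit}
and Theorem \ref{corr}.

Let $\Vdash$ be a theory as in the second statement. We show by induction on
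$S$ that, for every $H$ with $[H]\Vdash S$, there is $r:\CD(S)$ with
$H\to\MD(S,r)$. For atoms and $\bot$ this is the truth of the sequent. For
$\land$ and $\forall$, combine the realisers of the components.

For $S=\exists(Y,P)$, take $z$ with $[H]\Vdash P^*(z)$. By truth, $H$
implies $|z|$. For each $d:|z|$ we have $[H]\Vdash P(z\cdot d)$, and the
inductive hypothesis gives some $r_d$. Take
$r=\pair{|z|,\lambda d.\pair{z\cdot d,r_d}}$. A disjunction is treated as a
quantification over $\mathbf 2$, with $\inl(r_d)$ or $\inr(r_d)$ in place of
$\pair{z\cdot d,r_d}$.

For $S=A\to B$ and $a:\CD(A)$, put $H_a=H\times\MD(A,a)$. The sequents
$[H_a]\vdash A$ and $[H_a]\vdash[H]$ are true and have constant trackers, so
they lie in the theory. Hence $[H_a]\Vdash B$. The inductive hypothesis
gives $r(a)$ with $H_a\to\MD(B,r(a))$. Since $H$ also implies $\Tp(S)$, it
implies $\MD(S,r)$.

Finally, if $A\Vdash B$ then $[\Un]\Vdash A\to B$, so $A\to B$ has a
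realiser.
\end{proof}

We now consider mathematical axioms. Induction over $\mathbb N$ is derivable
with the infinitary $\forall$-rule, so it is realised for every $\Delta$.
Absurdity and choice do depend on $\Delta$. For a small type $X$, let
(AC$_X$) be the scheme
\[
(\forall x:X)\exists(Y_x,P_x)\ \vdash\
\bigl(\exists g:(\Pi x:X)Y_x\bigr)(\forall x:X)P_x(g(x)),
\]
with no condition on the small types $Y_x$. Say that $H$ \emph{belongs to}
$\Delta$ if there are maps $H\to D$ and $D\to H$ for some $D:\Delta$. A type
belongs to $\Delta_2$ exactly when it is decidable.

\begin{lem}\label{belong}
\textup{(i)} The true sequent $[H]\vdash\E(H)$ is realised if and only if
$H$ belongs to $\Delta$.

\textup{(ii)} Full absurdity is realised if and only if $\emptyset$ belongs
to $\Delta$.

\textup{(iii)} The scheme \textup{(AC$_X$)} is realised if and only if
$(\Pi x:X)F(x)$ belongs to $\Delta$ for every $F:X\to\Delta$.
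\end{lem}
\begin{proof}
(i) Let $f$ be a tracker and $w=f(\elt)$. Then $H$ implies $|w|$, and
$d\mapsto(w\cdot d).1$ maps $|w|$ to $H$. Conversely, if $H$ is equivalent
to $D:\Delta$, we derive $[H]\vdash[D]\vdash\E(D)\vdash\E(H)$.

(ii) In the presence of (T), full absurdity is equivalent to
$[\emptyset]\vdash\E(\emptyset)$. Apply (i).

(iii) Let $G=(\Pi x:X)F(x)$. Schemes (T), (W) and (AC$_X$) give
\[
[G]\vdash(\forall x:X)[F(x)]\vdash(\forall x:X)\E(F(x))\vdash\E(G),
\]
so the condition is necessary by (i). Conversely, assume the condition. The
scheme is true by type-theoretic choice. Given $r$ in the crude type of its
left-hand side, take $D:\Delta$ equivalent to $(\Pi x:X)|r(x)|$, with
$\beta:D\to(\Pi x:X)|r(x)|$. Put $v_{d,x}=r(x)\cdot\beta(d)(x)$ and send $r$
to
\[
\pair{D,\ \lambda d.\pair{\lambda x.\,v_{d,x}.1,\ \lambda x.\,v_{d,x}.2}}.
\]
If $r$ is a realiser, then $D$ is inhabited and each $v_{d,x}.2$ realises
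$P_x(v_{d,x}.1)$. So this map is a tracker.
\end{proof}

Absurdity and choice interact as follows. For each $x:X$, scheme (T) gives
$[\neg X]\vdash\bot$. Full absurdity then gives
$[\neg X]\vdash(\forall x:X)\E(\emptyset)$, and (AC$_X$) with
$Y_x=\emptyset$ gives
\begin{equation}\label{neg}
[\neg X]\vdash\E(\neg X).
\end{equation}
This accounts for the inhabitedness condition in \cite[Lemma 1.9]{Pal05}.

\begin{cor}\label{wlem}
The scheme \textup{(AC$_X$)} is $\MR'$-realised for all small $X$ if and
only if $\neg X+\neg\neg X$ holds for all small $X$. The same is true of
choice with constant codomain.
\end{cor}
\begin{proof}
We may work with $\Delta_2$. If choice with codomain $\emptyset$ is
realised, then so is \eqref{neg}, and $\neg X$ is decidable by Lemma
\ref{belong}(i). Conversely, for $F:X\to\Delta_2$ the product
$(\Pi x:X)F(x)$ is equivalent to $\neg(\Sigma x:X)\neg F(x)$. If negations
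are decidable, Lemma \ref{belong}(iii) applies.
\end{proof}

By \eqref{neg}, a dominance can realise both principles only if every
negation belongs to it. So we take the negations themselves:
\[
\Delta_\neg=(\neg X)_{X:\Set}.
\]
This family is indexed by a member of $\Type$. We apply the preceding theory
with $\Type$ in place of $\Set$, and regard the simple propositions over
$\Set$ as simple propositions over $\Type$.

\begin{thm}\label{both}
The family $\Delta_\neg$ is a dominance relative to $\Type$. The
interpretation $\MR_{\Delta_\neg}$, whose crude types lie in $\Type$,
realises every sequent derivable in $IPC_\infty$ from \textup{(T)} and the
schemes \textup{(AC$_X$)} for $X:\Set$. From a realiser of
$(\forall x:X)([H_x]\to\exists(Y_x,P_x))$ one obtains
\[
f:(\Pi x:X)(\neg\neg H_x\to Y_x)
\]
such that, whenever $H_x$ is inhabited, $P_x(f(x)(n))$ is true for all $n$.
\end{thm}
\begin{proof}
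For (D1) take $\neg\emptyset$. For (D2), with $D=\neg X$ and
$F(d)=\neg G_d$, take $D'=\neg(X+(\Sigma d:\neg X)G_d)$. This is equivalent
to $D\times(\Pi d:D)F(d)$, which maps to $(\Sigma d:D)F(d)$. Next,
$\emptyset$ is equivalent to $\neg\Un$, and $(\Pi x:X)\neg G_x$ is
equivalent to $\neg(\Sigma x:X)G_x$. The second statement now follows from
Theorem \ref{main} and Lemma \ref{belong}.

For the last statement take $g$ from Corollary \ref{extract}. Since $|g(x)|$
is a negation, the map $H_x\to|g(x)|$ yields a map
$e_x:\neg\neg H_x\to|g(x)|$. Put $f(x)(n)=g(x)\cdot e_x(n)$.
\end{proof}

The hypothesis $H_x$ and the verification of the realiser thus enter the
extracted program only through a proof of a negation. Some such dependence
is unavoidable, even outside our family of interpretations. Both $\MR$ and
$\MR'$ satisfy \emph{Harrop's rule} for atoms: if $[H]\vdash A\lor B$ is
realised, then so is $[H]\vdash A$ or $[H]\vdash B$, according to the value
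of the tracker at $\elt$.

\begin{prop}\label{kp}
Suppose that a true theory contains full absurdity, \textup{(T)} and all
\textup{(AC$_X$)}, and satisfies Harrop's rule for atoms. Then the
Kreisel--Putnam principle
\[
(\neg X\to G_0+G_1)\to(\neg X\to G_0)+(\neg X\to G_1)
\]
holds for all small types $X,G_0,G_1$.
\end{prop}
\begin{proof}
Let $t:\neg X\to G_0+G_1$. By cases on $t(d)$ for each $d:\neg X$, the
$\exists$-rule gives $\E(\neg X)\vdash[G_0]\lor[G_1]$. With \eqref{neg} we
derive
\begin{equation}\label{cases}
[\neg X]\vdash[G_0]\lor[G_1].
\end{equation}
By Harrop's rule, one of the sequents $[\neg X]\vdash[G_i]$ lies in the
theory, and is therefore true.
\end{proof}

\section{Two Examples}

The first example shows that the new scheme is needed for completeness. For
small types $X,G_0,G_1,H$, consider the sequent
\begin{multline}\label{ex}
[\neg X]\to[G_0]\lor[G_1]\\
\vdash\ \bigl(([\neg X]\to[G_0])\lor([\neg X]\to[G_1])\bigr)
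\lor\bigl([H]\to\E(H)\bigr).
\end{multline}
Up to equivalence, this is (IP$_0$) with index type $\Un$ and witness type
$\mathbf 2$. So it is both $\MR$-realised and $\MR'$-realised. In Palmgren's
crude types a tracker is
\begin{verbatim}
   p r = inl (case r elt of inl u -> inl (\v -> elt)
                            inr u -> inr (\v -> elt))
\end{verbatim}

All the principles shown to be realised in \cite{Pal05} are derivable in
$IPC_\infty$ from (T) and the schemes (AC$_X$). Suppose that \eqref{ex} is
derivable there too, and let $t:\neg X\to G_0+G_1$. By \eqref{cases} the
left-hand side of \eqref{ex} is derivable from $\top$, and hence so is the
right-hand side. By Theorem \ref{both}, one of its three disjuncts has an
$\MR_{\Delta_\neg}$-realiser. Theorem \ref{corr} applies to the first two.
In the third case, $H$ is equivalent to a negation by Lemma \ref{belong}(i).
Thus derivability of \eqref{ex} implies
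\[
(\neg X\to G_0+G_1)\to(\neg X\to G_0)+(\neg X\to G_1)+(\neg\neg H\to H).
\]
This principle is not intuitionistically valid. Take a Kripke model whose
root forces no atom and whose three leaves force exactly $\{X,H\}$,
$\{G_0,H\}$ and $\{G_1,H\}$. The root forces the premise and none of the
three conclusions. The same model refutes the principle in Proposition
\ref{kp}.

The second example uses absurdity and choice together. For
$a:\mathbb N\to\mathbb N$, let $Y_n$ be the type of numbers below $a(n)$,
and consider
\[
[(\Pi n:\mathbb N)\,0<a(n)]\ \vdash\ \E((\Pi n:\mathbb N)Y_n).
\]
For each $n$, the left-hand side implies $\E(Y_n)$: use absurdity if
$a(n)=0$, and the witness $0$ otherwise. The sequent then follows by
(AC$_{\mathbb N}$). It has no $\MR$-realiser if $a$ has a zero. An
$\MR'$-realiser, evaluated at $\elt$, decides whether $a$ is everywhere
positive. Under $\MR_{\Delta_\neg}$ it is realised for every $a$. The
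witness is the sequence of zeros, as a partial element with domain
$\neg(\Sigma n:\mathbb N)\,a(n)=0$.

\section{On formalisation}

Unlike the proofs in \cite{Pal05}, those above have not been checked by
machine. The arguments of Section 1 are constructions in intensional type
theory, and use neither excluded middle nor function extensionality. The
type $\SP$ and the inductive family of derivations lie one universe above
the small types. Theorem \ref{main} gives functions in both directions
between the derivations of $A\vdash B$ and the small type
$(\Sigma r:\CD(A\to B))\,\MD(A\to B,r)$. Theorem \ref{both} and its
applications repeat the construction one universe higher.

\begin{thebibliography}{Tro73}

\bibitem[BO26]{BO26}
U.~Berger and P.~Oliva, \emph{Uniform realizability interpretations},
EPTCS \textbf{441} (2026), 46--61; arXiv:2603.04009.

\bibitem[DG23]{DG23}
B.~Dinis and J.~Gaspar, \emph{Hardwiring truth in functional
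interpretations}, Portugaliae Mathematica \textbf{80} (2023), 81--105.

\bibitem[EK17]{EK17}
M.~H. Escard\'o and C.~M. Knapp, \emph{Partial elements and recursion via
dominances in univalent type theory}, CSL 2017, LIPIcs \textbf{82},
21:1--21:16.

\bibitem[GO10]{GO10}
J.~Gaspar and P.~Oliva, \emph{Proof interpretations with truth},
Mathematical Logic Quarterly \textbf{56} (2010), 591--610.

\bibitem[Pal05]{Pal05}
E.~Palmgren, \emph{Internalising modified realisability in constructive type
theory}, Logical Methods in Computer Science \textbf{1} (2:2) (2005), 1--7.

\bibitem[PT18]{PT18}
P.-M. P\'edrot and N.~Tabareau, \emph{Failure is not an option: an
exceptional type theory}, ESOP 2018, LNCS \textbf{10801}, 245--271.

\bibitem[Ros86]{Ros86}
G.~Rosolini, \emph{Continuity and effectiveness in topoi}, D.Phil.\ thesis,
University of Oxford, 1986.

\bibitem[TB26]{TB26}
C.~Theocharis and E.~Brady, \emph{Type theory with erasure},
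arXiv:2605.00655, 2026.

\bibitem[Tro73]{Tro73}
A.~S. Troelstra (ed.), \emph{Metamathematical investigation of
intuitionistic arithmetic and analysis}, Lecture Notes in Mathematics
\textbf{344}, Springer, 1973.

\bibitem[vO04]{vO04}
J.~van Oosten, \emph{A partial analysis of modified realizability}, Journal
of Symbolic Logic \textbf{69} (2004), 421--429.

\end{thebibliography}

\end{document}
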